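# Low rank matrix recovery from few snapshots of a single random evolution

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stable recovery of low rank matrices from orthonormal basis measurements is usually proved by drawing a new random unitary for every basis. We show that the powers of one unitary suffice. Let $U$ be an $n\times n$ unitary with prescribed eigenvalues and a Haar random eigenbasis, and record the diagonals of $U^lXU^{-l}$ for $l=0,\dots,L-1$. Suppose that $r\le c\sqrt{n/\log n}$ and that no arc of length $1/L$ contains more than a fraction $c/r$ of the eigenvalues. Then, with high probability, nuclear norm minimization recovers all hermitian matrices of rank $r$ simultaneously, with dimension-free bounds under arbitrary noise. The spectral condition is necessary for such stability, up to the value of the constant. In this range of ranks, $O(r)$ consecutive snapshots of a Haar random unitary, or of the evolution under a GUE Hamiltonian, allow quantum state tomography with $O(r^2n/\varepsilon^2)$ copies. Both orders are optimal for single-copy basis measurements.

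**Index Terms**—Low rank matrix recovery, quantum state tomography, dynamical sampling, transport inequalities

## I. INTRODUCTION

### A. Low rank matrix recovery

Let $H^n$ be the real vector space of hermitian $n\times n$ matrices. We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the nuclear, Frobenius and operator norms. A matrix of rank $r$ has about $2rn$ degrees of freedom. For many kinds of random linear measurements, not many more than $rn$ values are needed to reconstruct it by minimizing the nuclear norm [1], [2]. This includes rank-one measurements $\langle a,Xa\rangle$ with independent random vectors $a$, which arise in phase retrieval [3]–[6].

The strongest guarantees are *uniform*, meaning that one draw of the measurements works for every matrix, and *stable* with respect to noise and to deviations from low rank.

### B. Orthonormal basis measurements

A quantum experiment delivers rank-one measurements in groups of $n$. The system evolves under a unitary and is then measured in a fixed orthonormal basis. Kueng [7] asked which families of $r\,\mathrm{polylog}(n)$ such evolutions permit recovery by nuclear norm minimization, and how little randomness they need. He announced a non-uniform, noiseless guarantee for bases drawn independently from a $t$-design.

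Independent Haar random bases were analysed by Voroninski [8]. Explicit families of $4r+1$ bases determine all states of rank $r$ [9], though that result gives no dimension-free noise bound. Independent Clifford bases and designs were studied in [10], [11]. Most recently, Cho and Kim [12] achieved tomography with $\tilde O(r)$ shallow Clifford bases and $\tilde O(r^2n/\varepsilon^2)$ copies.

### C. Measurements generated by one evolution

All of these schemes require a device that implements many different unitaries. Often there is only one evolution, and the experimenter can only choose when to measure.

Merkel, Riofrío, Flammia and Deutsch [13] studied the record of one observable under a repeated random unitary, over roughly $n^2$ steps. Classical shadows from a single Hamiltonian appear in [14], and uniqueness in dynamical phase retrieval is treated in [15].

The closest earlier result is due to Kech [16]. It implies that, for suitable unitary dynamics, a generic $n$-outcome generalized measurement distinguishes all states of rank $r$ after $O(r)$ steps. The proof counts dimensions. It provides neither an efficient reconstruction nor a dimension-free bound on the amplification of noise. We obtain both, for a basis measurement with Haar random orientation and ranks up to order $\sqrt{n/\log n}$.

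## II. LOW RANK MATRIX RECOVERY FROM SNAPSHOTS

Fix a unitary $U$. The *snapshots* of $X\in H^n$ are
$$\mathcal A(X)=\big(\operatorname{diag}(U^lXU^{-l})\big)_{l=0}^{L-1}\in(\mathbb R^n)^L. \tag{1}$$
Each snapshot is one orthonormal basis measurement. We measure errors in the data by
$$\|y\|_{\rm av}=\frac1L\sum_{l=0}^{L-1}\|y_l\|_{\ell_1},$$
and reconstruct by the convex program
$$\min_{Z\in H^n}\|Z\|_*\quad\text{subject to}\quad\|\mathcal A(Z)-y\|_{\rm av}\le\eta. \tag{2}$$
Our question is the following.

> Can the first $O(r)$ powers of a single unitary do the job of $O(r)$ independent random unitaries, uniformly and stably?

There is an obvious obstruction. During $L$ steps, eigenvalues that are much closer than $1/L$ act as if they were equal. A matrix supported on the corresponding eigenvectors hardly moves, so all its snapshots are nearly the same. The next definition quantifies this effect.

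**Definition 1** (spectral crowding). For a unitary $U$, let $m_U(L)$ be the largest number of its eigenvalues, counted with multiplicity, in a closed arc of length $1/L$.

Write $\sigma_r(X)$ for the sum of all but the $r$ largest singular values of $X$.

**Theorem 2** (Low rank matrix recovery from snapshots). *There is an absolute constant $c>0$ with the following property. Let $n\ge2$ and $r,L\ge1$ be integers, and let $\Lambda$ be a diagonal unitary such that*
$$r^2\log n\le cn,\qquad m_\Lambda(L)\le \frac{cn}{r}. \tag{3}$$
*Let $U=V\Lambda V^*$, where $V$ is Haar distributed on $U(n)$. With probability at least $1-4e^{-cn}$, the following holds simultaneously for all $X\in H^n$, all $\eta\ge0$ and all $y$ with $\|y-\mathcal A(X)\|_{\rm av}\le\eta$. Every solution $X^\sharp$ of (2) satisfies*
$$\|X^\sharp-X\|_F\le\frac{\sigma_r(X)}{\sqrt r}+160\,\eta,\qquad \|X^\sharp-X\|_*\le4\sigma_r(X)+320\sqrt r\,\eta. \tag{4}$$
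*The same bounds hold for every feasible $X^\sharp$ with $\|X^\sharp\|_*\le\|X\|_*$.*

In particular, noiseless data determine every matrix of rank at most $r$ exactly. If the eigenvalues are evenly spread, then $L=O(r)$ satisfies the spectral condition, with no logarithmic factor. A bounded number of snapshots then suffices for phase retrieval.

This order is optimal. The hermitian matrices of rank $r$ form a manifold of dimension $2rn-r^2\ge rn$, which admits no continuous injection into $\mathbb R^{nL}$ when $L<r$.

The spectral condition is also necessary for stability, up to the value of $c$, whatever the eigenvectors are.

**Proposition 3** (Necessity of the spectral condition). *Let $p\ge1$ and $1\le r\le\sqrt n$ be integers. Let $U$ be any unitary with $m_U(L)\ge2500\,p^2n/r$. Then there are distinct density operators $\rho,\rho'$ of rank $r$ such that*
$$\|\mathcal A(\rho-\rho')\|_{\rm av}\le125\cdot2^{-p}\,\|\rho-\rho'\|_F.$$

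It matters that the eigenvectors in Theorem 2 are complex. Suppose that $U$ has a real eigenbasis, and take eigenvectors $x_1,x_2$ whose eigenphases differ by $\delta\le2\pi/n$. The $l$-th snapshots of the orthogonal states $(x_1\pm ix_2)/\sqrt2$ differ by at most $2|\sin l\delta|$ in $\ell_1$. Dimension-free stability then requires $L$ to be at least of order $n$.

The difficulty in proving Theorem 2 is that all snapshots share the same randomness. Concentration of measure for one Haar unitary gives a failure probability $e^{-\Theta(n)}$ for a fixed matrix, whereas a net of the rank-$r$ matrices has $e^{\Theta(rn)}$ points.

We overcome this by describing a putative bad matrix one direction at a time, starting with the most influential direction. Each direction lies in a narrow spectral window and is therefore cheap to describe. A transport inequality converts these description lengths into a coupling with Gaussian measurements.

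Coordinate-by-coordinate couplings go back to Marton [17] and Talagrand [18]. Multiscale bounds by mutual information appear in [19], and random smoothing in place of a net is a PAC-Bayesian idea, as in [20]. The passage from a two-sided $\ell_1$ estimate to recovery follows [4], [6].

The restriction $r^2\log n\le cn$ enters through the description lengths. We do not know whether the theorem extends to ranks proportional to $n$.

## III. APPLICATION: QUANTUM STATE TOMOGRAPHY

A quantum state is a density operator, that is, a positive semidefinite $\rho\in H^n$ of trace one. Prepare $\rho$, apply $U$ exactly $l$ times, and measure in the standard basis. The outcome distribution is the $l$-th snapshot in (1). Repeating this $M$ times for each $l$ gives empirical frequencies $y_l$.

We consider two standard models of chaotic dynamics without time reversal symmetry. The first is a Haar random unitary. The second is $e^{-iH}$, where $H$ is drawn from the Gaussian unitary ensemble (GUE) with entries of variance $1/n$.

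**Corollary 4** (Tomography from one random evolution). *There are absolute constants $c',C>0$ with the following property. Let $n\ge2$, $r^2\log n\le c'n$ and $L=\lceil Cr\rceil$, and draw $U$ from either model. With probability at least $1-Ce^{-c'n/r}$, the conclusion of Theorem 2 holds for $U$.*

*Fix such a $U$, any density operator $\rho$ and any $\varepsilon\in(0,1)$, and take $M=\lceil640^2\,rn/\varepsilon^2\rceil$. With probability at least $1-e^{-nL/2}$ over the outcomes, every minimizer $\rho^\sharp$ of $\|\mathcal A(\cdot)-y\|_{\rm av}$ among density operators satisfies*
$$\|\rho^\sharp-\rho\|_*\le4\sigma_r(\rho)+\varepsilon.$$

The protocol uses $LM=O(r^2n/\varepsilon^2)$ copies. For small $\varepsilon$, this matches the lower bound for single-copy measurements [21], [22]. In the Hamiltonian model, each run lasts $O(r)$ units of the inverse spectral width, independently of the dimension. Resolving individual energy levels would take time at least of order $n$.

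Only the relative position of the eigenbasis and the measurement basis matters in Theorem 2. One may therefore take a fixed evolution $\Lambda$ and a single Haar random measurement basis. The evolution can then be very simple. For example, if $n$ is a power of two, then $\Lambda=\operatorname{diag}(e^{2\pi ik/n})_{k=0}^{n-1}$ is a product of single-qubit phase gates, and $L=O(r)$ suffices.

Some limitations remain. The evolution must be known, and one Haar random unitary is still present. We make no claim about local Hamiltonians or the finite designs of [7]. The schemes of [11], [12] use efficient circuits, which ours does not.

## IV. PROOFS

A *standard Gaussian* vector or matrix has independent complex entries of density $e^{-|z|^2}/\pi$. We denote its law by $\gamma$ and relative entropy by $\mathrm{KL}$. In this normalization, Talagrand's inequality [18] states that every probability measure $\nu$ on $\mathbb C^N$ has a coupling $(z,\zeta)$ with $\gamma$ such that
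$$\mathbb E|z-\zeta|^2\le\mathrm{KL}(\nu\|\gamma). \tag{5}$$
Below, $C$ denotes absolute constants.

Put $N=\lfloor n/800\rfloor$ and $T=400L$. For $G\in\mathbb C^{N\times n}$ and a unitary $D$, define a seminorm on $H^n$ by
$$\Phi_{G,D}(X)=\frac1{NL}\sum_{l=0}^{L-1}\sum_{j=1}^N\big|(GD^lXD^{-l}G^*)_{jj}-\operatorname{tr}X\big|.$$
The core of the argument concerns Gaussian measurements and a periodic evolution.

**Proposition 5.** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge2$. Let $D$ be a unitary with $D^T=I$ whose eigenspaces have dimension at most $m$. Let $s\ge1$ be an integer with*
$$s(m+s\log n)\le c_0n. \tag{6}$$
*If $G$ is standard Gaussian, then with probability at least $1-2e^{-c_0n}$,*
$$\tfrac14\|X\|_F\le\Phi_{G,D}(X)\le\tfrac32\|X\|_F\quad\text{for all }X\in H^n\text{ of rank at most }s. \tag{7}$$

### A. Two lemmas

The first lemma gives a small random rotation which limits the information carried by any $k$ orthonormal vectors.

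**Lemma 6.** *There is an absolute constant $\beta$ such that, for every $q\ge1$, some random $R\in U(q)$ has the following properties.*

1. *$\mathbb E\,(R-I)^*(R-I)\preceq10^{-4}I$.*
2. *For orthonormal $x_1,\dots,x_k$, the law of $(Rx_1,\dots,Rx_k)$ has density at most $e^{4\beta qk}$ with respect to the uniform law on orthonormal $k$-tuples.*

*Proof.* Give $R$ a density proportional to $\exp(\beta q\operatorname{Re}\operatorname{tr}R)$ with respect to Haar measure. Equivalently, the density is proportional to $\exp(-\beta q\|R-I\|_F^2/2)$.

Let $t=1/200$. By a volume bound, $U(q)$ is covered by $(3/t)^{2q^2}$ operator norm balls of radius $t$ with centres in $U(q)$. Thus the ball around $I$ has Haar measure at least $(t/3)^{2q^2}$. It follows that
$$\Pr\big[\|R-I\|_F^2>3t^2q\big]\le(3/t)^{2q^2}e^{-\beta t^2q^2}\le t^2/4$$
if $\beta$ is a large enough constant. Since always $\|R-I\|_F^2\le4q$, we get $\mathbb E\|R-I\|_F^2\le4t^2q$. The law of $R$ is invariant under conjugation, so $\mathbb E\,(R-I)^*(R-I)$ is a multiple of the identity. This proves 1.

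The density in 2, at a tuple $u$, is the average of the density of $R$ over the coset $\{R:Rx_i=u_i\text{ for all }i\}$. Any two tuples $u,u'$ are related by a unitary $W$ which is the identity on the orthogonal complement of their joint span. Then $\|W-I\|_*\le4k$. Multiplication by $W$ maps one coset to the other and changes the trace by at most $4k$. Hence the densities at $u$ and $u'$ differ by a factor of at most $e^{4\beta qk}$. Their average is one, which proves 2. ∎

The second lemma couples adaptively chosen columns of a random matrix with Gaussian vectors. Its point is that one coupling works for all initial segments.

**Lemma 7.** *Let $G\in\mathbb C^{N\times n}$ and $d_1,\dots,d_n$ be jointly distributed random variables with values in Euclidean spaces. Let $u_1,\dots,u_n\in\mathbb C^n$ be orthonormal, with $u_k$ a function of $d_k$. Put*
$$h_k=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(G\mid d_1,\dots,d_k)\,\|\,\gamma\big).$$
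*On an extended probability space, there are $\zeta_1,\dots,\zeta_n\in\mathbb C^N$ such that, for every $k$:*

1. *$\zeta_k$ is standard Gaussian and independent of $(d_1,\dots,d_k,\zeta_1,\dots,\zeta_{k-1})$.*
2. *$\sum_{i\le k}\mathbb E|Gu_i-\zeta_i|^2\le h_k$.*

*Proof.* Let $z_k=Gu_k$, and let $\nu_k$ be its conditional law given $\mathcal F_k=\sigma(d_{\le k},z_{<k})$. Generate $\zeta_k$ from $z_k$ by an optimal coupling of $\nu_k$ with $\gamma$, using fresh auxiliary randomness. Such couplings can be selected measurably [23, Corollary 5.22].

Conditionally on $\mathcal F_k$, the vector $\zeta_k$ has law $\gamma$. This remains true if we also condition on the earlier auxiliary randomness. Together with $\mathcal F_k$, that randomness determines $\zeta_{<k}$. This proves 1.

For $i\le k$, inequality (5) and convexity of relative entropy give
$$\mathbb E|z_i-\zeta_i|^2\le\mathbb E\,\mathrm{KL}(\nu_i\|\gamma)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(z_i\mid d_{\le k},z_{<i})\,\|\,\gamma\big).$$
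By the chain rule, the right-hand sides sum to $\mathbb E\,\mathrm{KL}(\mathrm{Law}(z_{\le k}\mid d_{\le k})\|\gamma)$. For fixed orthonormal $u_1,\dots,u_k$, the map $G\mapsto(Gu_1,\dots,Gu_k)$ sends a standard Gaussian to a standard Gaussian. The data processing inequality now proves 2. ∎

### B. Proof of Proposition 5

Write $\Phi=\Phi_{G,D}$ and $\omega=e^{2\pi i/T}$. Let $\mathcal H_a$ be the eigenspace of $D$ for $\omega^a$, where $0\le a<T$. Let $R=\bigoplus_aR_a$, where the $R_a$ are independent and are given by Lemma 6 on the nonzero spaces $\mathcal H_a$. By (6), taking $c_0$ small forces $n$ to be large and $s\le n$.

Let $\mathcal S$ be the set of $X\in H^n$ with rank at most $s$ and $\|X\|_F=1$. For a standard Gaussian vector $g$, put
$$\bar\Phi(X)=\mathbb E_R\,\Phi(RXR^*),\qquad\mu(X)=\mathbb E\,|g^*Xg-\operatorname{tr}X|.$$
If $X\in\mathcal S$, then $g^*Xg-\operatorname{tr}X$ has second moment $1$ and fourth moment $3+6\operatorname{tr}X^4\le9$. Hölder's inequality gives $1/3\le\mu(X)\le1$. We will show that
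$$\Pr\Big[\sup_{X\in\mathcal S}|\bar\Phi(X)-\mu(X)|>\tfrac1{20}\Big]\le2e^{-c_0n}. \tag{8}$$

**Step 1: (8) implies the proposition.** Let $K=\sup_{\mathcal S}\Phi$. For $X\in\mathcal S$, the matrix $RXR^*-X$ has rank at most $2s$ and Frobenius norm at most $2\|(R-I)X\|_F$. Splitting it into two spectral pieces of rank at most $s$ and using Lemma 6 gives
$$|\bar\Phi(X)-\Phi(X)|\le\sqrt2K\cdot\tfrac2{100}\le0.03K.$$
Outside the event in (8), we have $K\le1.05+0.03K$, so $K\le1.1$. Then $\Phi(X)\ge\frac13-\frac1{20}-0.033>\frac14$ on $\mathcal S$.

**Step 2: expanding a bad matrix.** Suppose that (8) fails. For one choice of sign, the event
$$\mathcal E=\big\{\exists X\in\mathcal S:\ \pm(\bar\Phi(X)-\mu(X))>\tfrac1{20}\big\}$$
then has probability at least $e^{-c_0n}$. On $\mathcal E$, choose a witness $X=X(G)$ measurably from a countable dense subset of $\mathcal S$. Write $X=\Psi S\Psi^*$, where $\Psi\in\mathbb C^{n\times s}$ is an isometry and $S$ is real diagonal with $\|S\|_F=1$.

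In each $\mathcal H_a$, choose an orthonormal eigenbasis of the compression of $\Psi\Psi^*$. Together these form an orthonormal basis $x_1,\dots,x_n$ of $\mathbb C^n$, with $x_k\in\mathcal H_{a_k}$. Put $b_k=\Psi^*x_k\in\mathbb C^s$, and order the basis so that $1\ge|b_1|\ge\dots\ge|b_n|$. Then
$$\Psi=\sum_kx_kb_k^*,\qquad\sum_kb_kb_k^*=I_s,\qquad b_k\perp b_{k'}\ \text{ if }k\ne k'\text{ and }a_k=a_{k'}. \tag{9}$$

**Step 3: freezing the weights.** For $2^i\le k<2^{i+1}$ and $k\le n$, put $w_k=\lceil n|b_{2^i}|^2\rceil/n$. This sequence is nonincreasing. Since $\sum_k|b_k|^2=s$, it satisfies
$$|b_k|^2\le w_k\le1,\qquad\sum_kw_k\le2s+1\le3s. \tag{10}$$
Let $\hat S$ be obtained by rounding the diagonal entries of $S$ to the nearest multiples of $n^{-4}$.

The pair $(w,\hat S)$ takes at most $(n+1)^{1+\log_2n}(3n^4)^s$ values. It is therefore constant on an event $\mathcal E'\subseteq\mathcal E$ of probability at least $e^{-h}$, where
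$$h=c_0n+C\log^2n+Cs\log n.$$
For the rest of the proof, $G$ is conditioned on $\mathcal E'$ and $R$ is independent of $G$. Thus $w$ and $\hat S$ are deterministic, $\mathrm{KL}(\mathrm{Law}(G)\|\gamma)\le h$, and
$$\big|\mathbb E\,\Phi(RXR^*)-\mathbb E\,\mu(X)\big|>\tfrac1{20}. \tag{11}$$

**Step 4: describing one direction at a time.** Let $B$ be the $n\times s$ isometry with rows $b_k^*$, and put $\theta=n^{-3}$. Round the real and imaginary parts of the entries of $(1-\theta)B$ to the nearest multiples of $n^{-4}$. Call the result $\hat B$, and its rows $\hat b_k^*$. The rounding error has Frobenius norm at most $\theta$. Hence
$$\|\hat B-B\|_\infty\le2\theta,\qquad0\preceq Q:=I_s-\sum_k\hat b_k\hat b_k^*\preceq4\theta I_s. \tag{12}$$

Put $u_k=Rx_k$ and $d_k=(a_k,\hat b_k,u_k)$. The label $a_k$ has at most $n$ possible values, and $\hat b_k$ has at most $(3n^4)^{2s}$.

Define a reference law $\lambda_k$ for $d_{\le k}$ as follows. Choose the labels and the rounded vectors uniformly. Then, independently in each eigenspace, choose the vectors $u_i$ with that label as a uniform orthonormal tuple. If a label occurs more often than the dimension permits, choose them arbitrarily.

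Given $G$, the labels and rounded vectors are determined. By Lemma 6, the conditional law of $d_{\le k}$ therefore has density at most $e^{kJ}$ with respect to $\lambda_k$, where
$$J=\log n+2s\log(3n^4)+4\beta m\le C(m+s\log n).$$
Since $\lambda_k$ does not depend on $G$, the mutual information $I(G;d_{\le k})$ is at most $kJ$. Consequently,
$$h_k=\mathrm{KL}(\mathrm{Law}(G)\|\gamma)+I(G;d_{\le k})\le h+kJ.$$

Let $\zeta_k$ be given by Lemma 7, and set $w_{n+1}=0$. Summation by parts and (10) give
$$\sum_kw_k\,\mathbb E|Gu_k-\zeta_k|^2\le\sum_k(w_k-w_{k+1})(h+kJ)\le h+3sJ. \tag{13}$$

**Step 5: comparison with Gaussian matrices.** Let $\Gamma$ be a standard Gaussian $N\times s$ matrix, independent of everything else. Define
$$Y_l=GD^lR\Psi=\sum_k\omega^{la_k}(Gu_k)b_k^*,$$
$$Y_l'=\sum_k\omega^{la_k}\zeta_kb_k^*,\qquad Y_l''=\sum_k\omega^{la_k}\zeta_k\hat b_k^*+\Gamma Q^{1/2}.$$

We claim that each $Y_l''$ is exactly standard Gaussian. Fix $\Xi\in\mathbb C^{N\times s}$ and put $\xi_k=\operatorname{Re}\operatorname{tr}(\Xi^*\omega^{la_k}\zeta_k\hat b_k^*)$. Given $(d_{\le k},\zeta_{<k})$, this variable is a centred real Gaussian of variance $|\Xi\hat b_k|^2/2$. Successive conditioning gives
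$$\mathbb E\prod_k\exp\big(i\xi_k+|\Xi\hat b_k|^2/4\big)=1.$$
Integrating out $\Gamma$ contributes the factor $\exp(-\|\Xi Q^{1/2}\|_F^2/4)$ to the characteristic function of $Y_l''$. By the definition of $Q$,
$$\sum_k|\Xi\hat b_k|^2+\|\Xi Q^{1/2}\|_F^2=\|\Xi\|_F^2.$$
Therefore $\mathbb E\exp(i\operatorname{Re}\operatorname{tr}\Xi^*Y_l'')=\exp(-\|\Xi\|_F^2/4)$, as claimed. We need no independence between different values of $l$.

Next, Parseval's identity on $\mathbb Z_T$ and the orthogonality in (9) give
$$\frac1L\sum_{l=0}^{L-1}\|Y_l-Y_l'\|_F^2\le\frac TL\sum_a\Big\|\sum_{k:\,a_k=a}(Gu_k-\zeta_k)b_k^*\Big\|_F^2=400\sum_k|b_k|^2\,|Gu_k-\zeta_k|^2.$$
By (12),
$$\big(\mathbb E\|Y_l'-Y_l''\|_F^2\big)^{1/2}\le2\theta\sqrt{Nn}+2\sqrt{\theta Ns}\le4\sqrt N/n.$$
Combining these bounds with (10) and (13), we obtain
$$\kappa^2:=\frac1{NL}\sum_{l=0}^{L-1}\mathbb E\|Y_l-Y_l''\|_F^2\le\frac{800(h+3sJ)}N+\frac{32}{n^2}\le C\Big(c_0+\frac{\log^2n}n\Big). \tag{14}$$

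**Step 6: the contradiction.** Put
$$f_S(Y)=\frac1N\sum_j|(YSY^*)_{jj}-\operatorname{tr}S|,$$
so that $\Phi(RXR^*)=L^{-1}\sum_lf_S(Y_l)$. Expanding the quadratic form and using $\|S\|_\infty\le1$ gives
$$|f_S(Y_l)-f_S(Y_l'')|\le\frac1N\Big(2\|Y_l-Y_l''\|_F\,\|Y_l''S\|_F+\|Y_l-Y_l''\|_F^2\Big).$$

The entries of $S$ are within $n^{-4}$ of those of the deterministic matrix $\hat S$, and $Y_l''$ is standard Gaussian. This has three consequences:
$$\mathbb E\|Y_l''S\|_F^2\le4N,\qquad\mathbb E|f_S(Y_l'')-f_{\hat S}(Y_l'')|\le n^{-3},\qquad|\mathbb Ef_{\hat S}(Y_l'')-\mu(X)|\le n^{-3}.$$
The Cauchy–Schwarz inequality now yields
$$\big|\mathbb E\,\Phi(RXR^*)-\mathbb E\,\mu(X)\big|\le4\kappa+\kappa^2+2n^{-3}.$$
By (6) and (14), the right-hand side is below $1/20$ when $c_0$ is a sufficiently small absolute constant. This contradicts (11) and proves (8). ∎

### C. Proof of Theorem 2

Put $s=88^2r$ and $m=m_\Lambda(L)$. If $c\le c_0$ is small enough, then (3) implies (6).

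**Step 1: general eigenvalues.** Round each eigenvalue of $\Lambda$ to a nearest $T$-th root of unity. This gives $\Lambda=De^{i\Theta}$, where $D$ and $\Theta$ are diagonal, $D^T=I$ and $\|\Theta\|_\infty\le\pi/T$. Since $2\pi/T\le1/L$, the eigenspaces of $D$ have dimension at most $m$.

Assume that (7) holds. Let $X$ have rank at most $s$, and write $\partial X=i[\Theta,X]$. Then
$$\Lambda^lX\Lambda^{-l}=\sum_{k\ge0}\frac{l^k}{k!}\,D^l(\partial^kX)D^{-l}.$$
For $k\ge1$, the hermitian matrix $\partial^kX$ is traceless and has Frobenius norm at most $(2\pi/T)^k\|X\|_F$. It is a linear combination of the matrices $\Theta^jX\Theta^{k-j}$, so its rank is at most $(k+1)s$. Splitting it into spectral pieces of rank at most $s$ gives
$$|\Phi_{G,\Lambda}(X)-\Phi_{G,D}(X)|\le\frac32\sum_{k\ge1}\frac{\sqrt{k+1}}{k!}\Big(\frac\pi{200}\Big)^k\|X\|_F\le\frac{\|X\|_F}{20}.$$
Hence $\frac15\|X\|_F\le\Phi_{G,\Lambda}(X)\le2\|X\|_F$.

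Now split an arbitrary $Z\in H^n$ into spectral pieces $Z_0,Z_1,\dots$ of $s$ eigenvalues each, in order of decreasing modulus. Then $\sum_{i\ge1}\|Z_i\|_F\le\|Z\|_*/\sqrt s$. The triangle inequality gives
$$\|Z\|_F\le5\,\Phi_{G,\Lambda}(Z)+\frac{11}{\sqrt s}\|Z\|_*\quad\text{for all }Z\in H^n. \tag{15}$$

**Step 2: from Gaussian vectors to an orthonormal basis.** The vectors $v_j=V^*e_j$ form a Haar random basis. Independently of $V$ and of each other, choose:

- a uniform permutation $\tau$ of $\{1,\dots,n\}$;
- standard complex Gaussians $t_{ji}$ for $i<j\le N$;
- variables $t_{jj}\ge0$ such that $t_{jj}^2$ has the Gamma law of shape $n-j+1$ and scale one.

Reversing the Gram–Schmidt process shows that the vectors $g_j=\sum_{i\le j}t_{ji}v_{\tau(i)}$ are independent and standard Gaussian. Let $G$ have rows $g_j^*$.

Condition on $V$. For $W\in H^n$, write $W_{ab}=\langle v_a,Wv_b\rangle$. Then
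$$g_j^*Wg_j=\sum_i|t_{ji}|^2W_{\tau(i)\tau(i)}+\sum_{i\ne i'}\bar t_{ji}t_{ji'}W_{\tau(i)\tau(i')}.$$
Since $\sum_i\mathbb E|t_{ji}|^2=n$, the first sum has expected modulus at most $\sum_a|W_{aa}|$. The terms of the second sum are orthogonal in $L^2$, by phase invariance of the $t_{ji}$ with $i<j$. Its second moment is therefore at most
$$\big(n^2-(n-j+1)^2\big)\frac{\|W\|_F^2}{n(n-1)}\le\frac{2N}n\|W\|_F^2\le\frac{\|W\|_F^2}{400}.$$
Also $|\operatorname{tr}W|\le\sum_a|W_{aa}|$. Taking $W=\Lambda^lV^*ZV\Lambda^{-l}$ and averaging over $j$ and $l$ gives
$$\mathbb E\big[\Phi_{G,\Lambda}(V^*ZV)\mid V\big]\le2\|\mathcal A(Z)\|_{\rm av}+\tfrac1{20}\|Z\|_F. \tag{16}$$

By Proposition 5 and Markov's inequality, for all $V$ outside a set of probability $4e^{-c_0n}$, the event (15) has conditional probability at least $1/2$. For such $V$ and every $Z\in H^n$,
$$\|Z\|_F-\frac{11}{\sqrt s}\|Z\|_*\le10\,\mathbb E\big[\Phi_{G,\Lambda}(V^*ZV)\mid V\big].$$
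Insert (16) and $s=88^2r$ to obtain
$$\|Z\|_F\le40\|\mathcal A(Z)\|_{\rm av}+\frac{\|Z\|_*}{4\sqrt r}\quad\text{for all }Z\in H^n. \tag{17}$$

**Step 3: recovery.** Let $X^\sharp$ be feasible with $\|X^\sharp\|_*\le\|X\|_*$, and put $Z=X^\sharp-X$. Then $\|\mathcal A(Z)\|_{\rm av}\le2\eta$.

Mirsky's inequality states that $\|X+Z\|_*$ is at least the $\ell_1$ distance between the ordered singular values of $X$ and $Z$. Separating the first $r$ singular values from the rest gives
$$\|X\|_*\ge\|X+Z\|_*\ge\|X\|_*-2\sigma_r(X)+\|Z\|_*-2\sqrt r\|Z\|_F.$$
Thus $\|Z\|_*\le2\sqrt r\|Z\|_F+2\sigma_r(X)$. Together with (17), this proves both bounds in (4). ∎

### D. Proof of Proposition 3

Let $m=m_U(L)$, and note that $m\ge2r$. Let $\Pi$ project onto the span of the eigenvectors belonging to a most crowded arc. On this subspace, $U$ equals $e^{i\Theta}$ up to a phase, with $\|\Theta\|_\infty\le1/(2L)$. The map $\partial X=iL[\Theta,X]$ is then a contraction in the Frobenius norm.

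Let $P\preceq\Pi$ be a uniformly random projector of rank $r$. Put
$$X_P=\frac{P-(r/m)\Pi}{\sqrt r},\qquad y_k(P)=\frac{\operatorname{diag}(\partial^kX_P)}{k!}.$$
The $l$-th snapshot of $X_P$ is $\sum_k(l/L)^ky_k(P)$.

The matrix $X_P$ is traceless, has Frobenius norm at most one, and has a unitarily invariant law on the range of $\Pi$. Hence
$$\mathbb E\,(\operatorname{tr}X_PW)^2\le\frac{\|W\|_F^2}{m^2-1}$$
for hermitian $W$ on that range. Apply this to $W=(\partial^*)^k(\Pi e_je_j^*\Pi)$ and use $\sum_j|\Pi e_j|^2=m$. This gives $\mathbb E\|y_k(P)\|_{\ell_1}\le\sqrt2/k!$. By Markov's inequality, with probability at least $1/2$,
$$\sum_k2^k\|y_k(P)\|_{\ell_1}\le22. \tag{18}$$

Under (18), the terms $y_k(P)$ with $k\ge p$ have total norm at most $22\cdot2^{-p}$. The first $p$ terms lie in the $\ell_1$ ball of radius $22$ in $\mathbb R^{np}$. This ball is covered by $(3\cdot2^p)^{np}$ balls of radius $22\cdot2^{-p}$. So there is a set $\mathcal P$ of projectors, of probability at least $e^{-3np^2}$, such that
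$$\|\mathcal A(X_P-X_{P'})\|_{\rm av}\le88\cdot2^{-p}\quad\text{for all }P,P'\in\mathcal P. \tag{19}$$

Fix $P'\in\mathcal P$. If $\|X_P-X_{P'}\|_F^2\le1/2$, then $\operatorname{tr}PP'\ge3r/4$. The mean of this trace is $r^2/m\le r/2$, and it is $2\sqrt r$-Lipschitz in the Haar unitary that generates $P$.

A function on $U(m)$ that is $K$-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability at most $e^{-mt^2/(12K^2)}$ [24, Corollary 17]. The preceding event therefore has probability at most $e^{-mr/768}<e^{-3np^2}$. Hence some $P\in\mathcal P$ has $\|X_P-X_{P'}\|_F^2>1/2$. By (19), the states $P/r$ and $P'/r$ have the required property. ∎

### E. Proof of Corollary 4

In both models, $U$ has the law of $V\Lambda V^*$ with $V$ Haar distributed and independent of $\Lambda$. It remains to bound $m_\Lambda(L)$.

For a Haar unitary, the number of eigenvalues in a fixed arc is distributed as a sum of independent Bernoulli variables [24]. For an arc of length $1/L$, its mean is $n/(2\pi L)$. By Chernoff's bound, it exceeds $n/L$ with probability at most $2^{-n/L}$.

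For the GUE, $\|H\|_\infty\le3$ except with probability exponentially small in $n$. Moreover, there are absolute constants $K,c_1>0$ such that a fixed interval of length $\ell\ge(\log n)/n$ contains more than $Kn\ell$ eigenvalues with probability at most $e^{-c_1n\ell}$ [25, Theorem 2.1].

In either model, a union bound over $O(L)$ arcs or intervals gives $m_\Lambda(L)=O(n/L)$, except with probability $O(Le^{-c_2n/L})$ for an absolute $c_2>0$. For $L=\lceil Cr\rceil$ with $C$ large, condition (3) follows. Since $r\le n/r$, the factor $L$ can be absorbed into the exponent. Theorem 2 then proves the first assertion.

For the second assertion, the Cauchy–Schwarz inequality gives $\mathbb E\|y-\mathcal A(\rho)\|_{\rm av}\le\sqrt{n/M}$. Changing one outcome changes this norm by at most $2/(LM)$. By the bounded differences inequality, the norm is at most $\eta=2\sqrt{n/M}$ with probability at least $1-e^{-nL/2}$.

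On this event, $\rho^\sharp$ is feasible for (2) and has the same nuclear norm as $\rho$. The second bound in (4) gives
$$\|\rho^\sharp-\rho\|_*\le4\sigma_r(\rho)+640\sqrt{rn/M}\le4\sigma_r(\rho)+\varepsilon.\qquad∎$$

## REFERENCES

[1] B. Recht, M. Fazel, and P. A. Parrilo, "Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization," *SIAM Rev.*, vol. 52, 2010.

[2] D. Gross, Y.-K. Liu, S. T. Flammia, S. Becker, and J. Eisert, "Quantum state tomography via compressed sensing," *Phys. Rev. Lett.*, vol. 105, 2010.

[3] E. J. Candès, T. Strohmer, and V. Voroninski, "PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming," *Commun. Pure Appl. Math.*, vol. 66, 2013.

[4] T. T. Cai and A. Zhang, "ROP: matrix recovery via rank-one projections," *Ann. Statist.*, vol. 43, 2015.

[5] R. Kueng, H. Rauhut, and U. Terstiege, "Low rank matrix recovery from rank one measurements," *Appl. Comput. Harmon. Anal.*, vol. 42, 2017.

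[6] M. Kabanava, R. Kueng, H. Rauhut, and U. Terstiege, "Stable low-rank matrix recovery via null space properties," *Inf. Inference*, vol. 5, 2016.

[7] R. Kueng, "Low rank matrix recovery from few orthonormal basis measurements," in *Proc. SampTA*, 2015.

[8] V. Voroninski, "Quantum tomography from few full-rank observables," preprint arXiv:1309.7669, 2013.

[9] C. H. Baldwin, I. H. Deutsch, and A. Kalev, "Strictly-complete measurements for bounded-rank quantum-state tomography," *Phys. Rev. A*, vol. 93, 2016.

[10] F. G. S. L. Brandão, R. Kueng, and D. Stilck França, "Fast and robust quantum state tomography from few basis measurements," in *Proc. TQC*, 2021.

[11] G. Cho, C. Oh, and D. Kim, "Quantum state learning beyond approximate unitary designs," preprint arXiv:2609.39994, 2026.

[12] G. Cho and D. Kim, "Shadow bootstrapping: nearly minimal-setting pure-state tomography with shallow Clifford measurements," preprint arXiv:2611.06073, 2026.

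[13] S. T. Merkel, C. A. Riofrío, S. T. Flammia, and I. H. Deutsch, "Random unitary maps for quantum state reconstruction," *Phys. Rev. A*, vol. 81, 2010.

[14] Z. Liu, Z. Hao, and H.-Y. Hu, "Predicting arbitrary state properties from single Hamiltonian quench dynamics," *Phys. Rev. Research*, vol. 6, 2024.

[15] A. Aldroubi, I. Krishtal, and S. Tang, "Phaseless reconstruction from space-time samples," *Appl. Comput. Harmon. Anal.*, vol. 48, 2020.

[16] M. Kech, "Dynamical quantum tomography," *J. Math. Phys.*, vol. 57, 2016.

[17] K. Marton, "Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration," *Ann. Probab.*, vol. 24, 1996.

[18] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[19] A. R. Asadi, E. Abbe, and S. Verdú, "Chaining mutual information and tightening generalization bounds," in *Proc. NeurIPS*, 2018.

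[20] R. I. Oliveira, "The lower tail of random quadratic forms with applications to ordinary least squares," *Probab. Theory Relat. Fields*, vol. 166, 2016.

[21] A. Lowe and A. Nayak, "Lower bounds for learning quantum states with single-copy measurements," preprint arXiv:2207.14438, 2022.

[22] A. Nayak and X. Zhou, "Optimal low-rank quantum state tomography with bounded-sample joint measurements," preprint arXiv:2609.10514, 2026.

[23] C. Villani, *Optimal Transport: Old and New*. Springer, 2009.

[24] E. S. Meckes and M. W. Meckes, "Spectral measures of powers of random matrices," *Electron. Commun. Probab.*, vol. 18, 2013.

[25] L. Erdős, B. Schlein, and H.-T. Yau, "Semicircle law on short scales and delocalization of eigenvectors for Wigner random matrices," *Ann. Probab.*, vol. 37, 2009.
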